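# The Optimal Error Exponent of Locally Private Distributed Nonconvex Optimization with Data-Hölder Gradients in Low Model Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best error exponent in the offline model of Chen, Wang and Zhang, without the Polyak-Łojasiewicz condition. A fixed number $n\ge2$ of agents each hold $D$ samples in $[0,1]^r$ and have a cumulative pure differential privacy budget $\varepsilon\le1$. Gradients are Lipschitz in the model and $\tau$-Hölder in the sample, and the initial optimality gap is bounded. If the model dimension satisfies $c\ln^4(D\varepsilon)\le d\le(D\varepsilon)^{o(1)}$, the optimal mean square gradient norm of the empirical objective is $(D\varepsilon)^{-\theta+o(1)}$, where

$$
\theta=\begin{cases}2,& r\le2\tau,\\ 1+2\tau/r,& 2\tau\le r\le4\tau,\\ 4(r-\tau)/(3r-4\tau),& r\ge4\tau.\end{cases}
$$

The lower bound holds for all algorithms, graphs and numbers of iterations. The upper bound holds over directed graphs with commonly rooted spanning trees. In this range of dimensions, a trusted curator achieves a better exponent exactly when $r>2\tau$, and interaction improves the exponent exactly when $r>4\tau$.

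## I. Introduction

In locally private distributed optimization, agents minimize an average of local objectives while an eavesdropper reads every message. Chen, Wang and Zhang [1] give a gradient-tracking algorithm for this task over directed graphs. A distinctive assumption in [1] is that gradients are Hölder continuous in the $r$-dimensional sample. It is used there to bound sensitivity. No rate is given without the Polyak-Łojasiewicz (PL) condition. With that condition, the bounds are no smaller than the order of the inverse sampling number, which is at least $1/D$.

Write $E=D\varepsilon$, and ignore logarithms and powers of $d$. For smooth Lipschitz losses, the squared gradient norm $E^{-4/3}$ is achievable under approximate privacy [2], [3], also without a trusted server [4]. A trusted curator can reach $E^{-2}$ [5]. We know of no published lower bound for low-dimensional distributed problems that exceeds $E^{-2}$ by a power of $E$. The hard functions of [6], [7] are low-dimensional, but they concern oracle queries, whereas an agent knows its entire objective. Two-party privacy and two-party local search are studied in [8], [9] for discrete problems.

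**Table I. Mean square gradient norm, up to logarithms and powers of $d$**

| Work | Privacy | Hölder in the data | Upper bound | Lower bound |
|---|---|---|---|---|
| [1] | Pure, local | Yes | No rate without PL | – |
| [2]–[4] | Approximate, central or local | No | $E^{-4/3}$ | $E^{-2}$ |
| [5] | Approximate, central | No | $E^{-2}$ | $E^{-2}$ |
| This work | Pure, local | Yes | $E^{-\theta}$ | $E^{-\theta}$ if $d\ge c\ln^4E$ |

Under the assumptions of Section II, the contributions are as follows.

- For $d\ge c\ln^4E$, every locally private algorithm has worst-case error $\tilde\Omega(E^{-\theta})$, even with unlimited computation and infinitely many iterations.
- For $d\le E$, an algorithm attains $\tilde O(dE^{-\theta})$ under pure privacy. The exponent $\theta$ always exceeds $4/3$.
- If each agent makes only one release, the same two statements hold with exponent $\min\{2,1+2\tau/r\}$.

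Section II formulates the problem, Section III states the results, Section IV gives an example, and Section V concludes. The main proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm. $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. The parameters $n,r,\tau,L_1,L_2,\Delta$ are fixed. Constants, and the powers of $\ln E$ hidden in $\tilde O$ and $\tilde\Omega$, may depend on them. Throughout, $\varepsilon\le1$ and $E$ is sufficiently large.

## II. Preliminaries and problem formulation

### A. Graph theory

There are $n\ge2$ agents and two directed graphs $\mathcal G_{\mathcal R},\mathcal G_{\mathcal C}$. The following restates [1, Assumption 1].

**Assumption 1.** Some agent, called the root, can reach every agent in $\mathcal G_{\mathcal R}$ and can be reached from every agent in $\mathcal G_{\mathcal C}$.

### B. Problem formulation

Agent $i$ holds $\xi_{i,1},\dots,\xi_{i,D}\in[0,1]^r$. For $x\in\mathbb R^d$, let

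$$
F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1D\sum_{l=1}^D\ell_i(x,\xi_{i,l}),\qquad g_i=\nabla_x\ell_i .
$$

**Assumption 2.** (i) For some $\tau\in(0,1]$ and all arguments,
$$
\|g_i(x,\xi)-g_i(x',\xi)\|\le L_1\|x-x'\|,\qquad \|g_i(x,\xi)-g_i(x,\xi')\|\le L_2\|\xi-\xi'\|^\tau .
$$
(ii) $F(0)-\inf F\le\Delta$.

Part (i) is [1, Assumption 2(i)]. On the cube it implies the variance bound assumed there. The *error* of outputs $\hat x_1,\dots,\hat x_n$ is $\max_i\mathbb E\|\nabla F(\hat x_i)\|^2$.

### C. Local differential privacy

Agents have independent private randomness. Each message or output is a function of the agent's data, its randomness and the earlier messages. The *transcript* consists of all messages, possibly infinitely many, and any public randomness.

**Definition 1.** An algorithm is *$\varepsilon$-locally private* if replacing one sample of one agent changes the probability of every transcript event by a factor of at most $e^\varepsilon$. It is *one-shot* if each agent makes one release before receiving anything, and all later messages are computed from these releases.

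**Remark 1.** The adjacency is the bounded-data case of [1, Definition 3]. In [1], each agent's messages must be private for any fixed messages it receives. That requirement implies Definition 1, so our lower bound applies to it. Our algorithm meets it too.

**Problem of interest:** Find the smallest worst-case error of an $\varepsilon$-locally private algorithm.

## III. Main results

Put
$$
\nu=\frac\tau r,\qquad \theta_1=\min\{2,1+2\nu\},\qquad \theta_2=\frac{4(1-\nu)}{3-4\nu}\quad(\text{for }\nu<1/4).
$$
Then $\theta=\theta_1$ if $\nu\ge1/4$, and $\theta=\theta_2>\theta_1$ otherwise.

### A. The proposed algorithm

There are two schemes. Scheme (S1) uses $N=E$ and $\alpha=E^{-\theta_1/2}$. Scheme (S2), for $\nu<1/4$, uses $N=E^{2/(3-4\nu)}$ and $\alpha=E^{-\theta_2/2}$. Thus

$$
\alpha^2=\frac{\max\{1,N^{1-2\nu}\}}{E^2}\ \text{ in both schemes},\qquad \alpha^2=\frac1{E\sqrt N}\ \text{ in (S2)}.\tag{1}
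$$

Partition the cube into dyadic cubes of side $2^{-j}$, called level $j$. Let $c_j(\xi)$ be the center of the one containing $\xi$. Set $j_0=\lceil r^{-1}\log_2N\rceil$ and $j_1=\lceil\tau^{-1}\log_2E\rceil\ge j_0$. Let $\mathcal X$ be the set of level-$j_1$ centers, and let $h_i\in\mathbb R^{\mathcal X}$ be the empirical distribution of the points $c_{j_1}(\xi_{i,l})$.

Below, $Q$ ranges over cubes of levels $1,\dots,j_0$. Let $g_{i,Q}(x)$ be the value of $g_i(x,\cdot)$ at the center of $Q$ minus its value at the center of the parent of $Q$. Define the residual
$$
\psi_i(x,u)=\sum_{\xi\in\mathcal X}u_\xi\,[g_i(x,\xi)-g_i(x,c_{j_0}(\xi))].
$$
Each bracket is $2L_1$-Lipschitz in $x$ and has norm at most $\delta=L_2(\sqrt r\,2^{-j_0})^\tau\asymp N^{-\nu}$. Telescoping gives

$$
\nabla f_i(x)=g_i(x,c_0)+\sum_Qh_i(Q)g_{i,Q}(x)+\psi_i(x,h_i)+O(1/E).\tag{2}
$$

Let $\mathcal N$ be a $1/E$-net of the ball of radius $2E$, and $\mathcal U$ a $1/2$-net of the unit sphere, with $\ln(|\mathcal N||\mathcal U|)=O(d\ln E)$. Write $\bar x$ for a nearest point of $\mathcal N$. Set
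$$
K=\lceil\alpha^{-2}\rceil,\qquad \eta=E^{-4}/|\mathcal X|,\qquad \Lambda=E/(10+2\ln(1/\eta)).
$$

**Algorithm 1.**

1. Agent $i$ secretly forms $\tilde h_i=h_i+\zeta_i$. The coordinates of $\zeta_i$ are independent. Each is $\mathrm{Lap}(1/\Lambda)$ with probability $\eta$ and zero otherwise.
2. It obtains $\hat h_i(Q)$ by adding independent Gaussian noise of variance $2j_0/\Lambda^2$ to each $\tilde h_i(Q)$.
3. Start at $x_0=0$. For $k=0,\dots,K-1$, the root sends $x_k$ over $\mathcal G_{\mathcal R}$. Agent $i$ returns over $\mathcal G_{\mathcal C}$
$$
y_{i,k}=g_i(\bar x_k,c_0)+\sum_Q\hat h_i(Q)g_{i,Q}(\bar x_k)+\hat\psi_{i,k}.
$$
The root computes the average $y_k$ and sets $x_{k+1}=x_k-\alpha y_k/\|y_k\|$, with $0/0=0$.
4. Every agent outputs the iterate with the smallest $\|y_k\|$.

The residual estimate $\hat\psi_{i,k}$ depends on the scheme.

*Scheme (S1).* Let $T_0=\lceil\Lambda/d\rceil$ and $\beta=\Lambda/\sqrt{2T_0}$. For $(x,v)\in\mathcal N\times\mathcal U$, define a query $q\in[-1,1]^{\mathcal X}$ by $\langle q,u\rangle=\langle v,\psi_i(x,u)\rangle/\delta$. Let $\mu_1$ be uniform on $\mathcal X$. For $t\le T_0$, draw $q_t$ with probability proportional to $\exp(\beta\langle q,\tilde h_i-\mu_t\rangle)$, and set
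$$
\mu_{t+1}\propto\mu_t\exp\big(q_t\sqrt{\ln|\mathcal X|/T_0}\big).
$$
Use $\hat\psi_{i,k}=\psi_i(\bar x_k,\bar\mu)$, where $\bar\mu$ is the average of $\mu_1,\dots,\mu_{T_0}$. Now $y_{i,k}$ is a fixed function of $\bar x_k$. Releasing its table at the outset makes this scheme one-shot.

*Scheme (S2).* Let $K_0=\lceil\delta/\alpha\rceil$ and
$$
\sigma^2=2\Lambda^{-2}\big(\lceil K/K_0\rceil\delta^2+4KK_0L_1^2\alpha^2\big).
$$
If $K_0$ divides $k$, let $\hat\psi_{i,k}$ be $\psi_i(x_k,\tilde h_i)$ plus Gaussian noise of covariance $\sigma^2I$. Otherwise let it be $\hat\psi_{i,k-1}+\psi_i(x_k,\tilde h_i)-\psi_i(x_{k-1},\tilde h_i)$ plus Gaussian noise of covariance $\sigma^2I/K_0$.

**Remark 2.** Decomposition (2) follows private chaining and hierarchical histograms [10], [11]. Fitzsimons [12] first obtained square-root error for purely private query release. The sparse Laplace perturbation in Step 1, and its combination with multiplicative weights, are due to Zou [13]. Here it is also applied to adaptive Gaussian messages. Scheme (S2) tracks the residual as in SPIDER [14], [2]. Scheme (S1) takes time exponential in $d$.

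### B. Convergence and privacy analysis

**Theorem 1.** Under Assumptions 1 and 2, if $d\le E$, Algorithm 1 is $\varepsilon$-locally private. Its error is $\tilde O(dE^{-\theta_1})$ with Scheme (S1). If $\nu<1/4$, its error is $\tilde O(dE^{-\theta_2})$ with Scheme (S2).

**Proof.** See Appendix B. ∎

### C. Lower bound

**Theorem 2.** There is a constant $c$ such that the following holds whenever $d\ge c\ln^4E$.

(i) There are losses satisfying Assumption 2(i) for which every $\varepsilon$-locally private algorithm has error $\tilde\Omega(E^{-\theta})$ on some datasets satisfying Assumption 2(ii).

(ii) The same holds for one-shot algorithms with $\theta_1$ in place of $\theta$.

The algorithm may know all the losses and use any graph.

**Proof.** See Appendices C–E. ∎

**Remark 3.** The proof makes every approximate stationary point reveal the end of a linked list shared by two agents. Hölder continuity limits how much a dataset can encode, so the list must fit in a number of bits proportional to the privacy loss it forces. A list stored openly in so little space could be shortcut by sampling its cells. We therefore hide it with a locally computable extractor [15].

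The two-list argument is related to [16], and its parity step to [17]. The link between two-party privacy and extractors appears in [8]. The smooth objective nests hidden descent channels of the kind used in [18]; see also the recursive constructions in [6], [7].

### D. Trade-off between privacy and convergence

**Corollary 1.** Under Assumptions 1 and 2, let $c\ln^4E\le d\le E^{o(1)}$. The optimal worst-case error is $E^{-\theta+o(1)}$ among all $\varepsilon$-locally private algorithms and $E^{-\theta_1+o(1)}$ among one-shot ones. A trusted curator attains $E^{-2+o(1)}$.

**Proof.** The first two claims follow from Theorems 1 and 2. Noiseless normalized descent with step length $1/E$ shows that some point of $\mathcal N$ has gradient norm $O(1/E)$; see (3) below. The score $-\|\nabla F(x)\|$ has sensitivity $O(1/D)$. Hence the exponential mechanism [19] on $\mathcal N$ has error $\tilde O(d^2/E^2)$. ∎

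**Remark 4.** The logarithmic factors in Theorem 2 have very large exponents. The theorem makes no claim under a PL condition with a fixed constant.

## IV. Example

For gradients that are Lipschitz in the data ($\tau=1$), Corollary 1 gives these exponents.

| $r$ | 1, 2 | 3 | 4 | 5 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| All algorithms | 2 | 5/3 | 3/2 | 16/11 | 7/5 | 4/3 |
| One-shot | 2 | 5/3 | 3/2 | 7/5 | 5/4 | 1 |

A curator first helps with three-dimensional samples, and interaction first helps with five-dimensional samples.

## V. Conclusion

In low model dimension, the ratio $\tau/r$ in the assumption of [1] determines the optimal error exponent, with transitions at $1/2$ and $1/4$. The exponent for constant $d$ when $r>2\tau$, and the sharp dependence on $d$ and $n$, are not determined here.

## Appendix A. Useful lemmas

**Lemma A.1.** Let $p:\mathbb R^{\mathcal X}\to(0,\infty)$ be bounded and $C^2$, with $\partial^2\ln p/\partial u_\xi^2\ge-\Lambda^2$ for every $\xi$. For $\zeta$ as in Algorithm 1 and $a=5+\ln(1/\eta)$,
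$$
\mathbb Ep(u+\zeta)\le e^{a\Lambda\|u-u'\|_1}\,\mathbb Ep(u'+\zeta).
$$

**Proof.** It suffices to change one coordinate and condition on the noise in the others. Rescale so that $\Lambda=1$, and let $f$ be $p$ as a function of that coordinate. Its convolution $\bar f$ with $\mathrm{Lap}(1)$ satisfies $|\bar f'|\le\bar f$.

Put $\lambda=|f'(s)|/f(s)$. At distances between 1 and 2 from $s$ in the ascending direction, $f\ge e^{\lambda-2}f(s)$. This interval has Laplace mass above $e^{-3}$, so $\bar f(s)\ge e^{\lambda-5}f(s)$. Since $\lambda\le a+e^{\lambda-a}$, we get $|f'|\le af+\eta\bar f$. Therefore $\tilde f=(1-\eta)f+\eta\bar f$ satisfies
$$
|\tilde f'|\le a(1-\eta)f+2\eta\bar f\le a\tilde f.\qquad∎
$$

The next lemma is a special case of Vadhan's locally computable strong extractors [15], with the seed padded.

**Lemma A.2.** There is an integer $c_*\ge2$ with the following property. For every large power of two $M$ and every $J\le\log_2^2M$, there is a map $\mathrm{Ext}:\{\pm1\}^M\times\{\pm1\}^m\to\{0,1\}^J$, with $m=c_*\log_2M$, such that:

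(i) each $\mathrm{Ext}(\cdot,\kappa)$ depends on at most $c_*\log_2^2M$ coordinates;

(ii) if all point masses of $a$ are at most $2^{-M/2}$, and $\kappa$ is independent and uniform, then $(\kappa,\mathrm{Ext}(a,\kappa))$ is within total variation distance $M^{-2}$ of uniform.

## Appendix B. Proof of Theorem 1

**Step 1: Privacy.** Fix the messages Agent $i$ receives. Its own messages are functions of the $\hat h_i(Q)$ and either the $q_t$ or the $\hat\psi_{i,k}$. Let $p(u)$ be the joint density of these variables at a fixed outcome when $\tilde h_i=u$. The contributions to $-\partial^2\ln p/\partial u_\xi^2$ are:

- $\Lambda^2/2$ from the $j_0$ cubes containing $\xi$;
- in (S1), a sum of $T_0$ terms $\beta^2\operatorname{Var}(q(\xi))$, which is at most $\Lambda^2/2$;
- in (S2), at most $(\lceil K/K_0\rceil\delta^2+4KK_0L_1^2\alpha^2)/\sigma^2=\Lambda^2/2$.

Replacing a sample moves $h_i$ by at most $2/D$ in $\ell_1$. Lemma A.1 bounds the privacy loss by $2a\Lambda/D=\varepsilon$.

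**Step 2: Gradient estimates.** All iterates have norm at most $K\alpha\le2E$. Each assertion in this step fails with probability $O(E^{-4})$. First, all $\zeta_i$ vanish. Condition on this event.

At a fixed net point, the noise in $\sum_Q\hat h_i(Q)g_{i,Q}$ is Gaussian. By (1), its variance in any direction is
$$
O\Big(\frac{j_0}{\Lambda^2}\sum_{j\le j_0}2^{j(r-2\tau)}\Big)=\tilde O(\alpha^2).
$$
A union bound over $\mathcal N\times\mathcal U$ bounds its norm by $\tilde O(\sqrt d\,\alpha)$ at every net point.

In (S1), the standard multiplicative weights regret bound gives
$$
\sum_t\langle q_t,h_i-\mu_t\rangle\le2\sqrt{T_0\ln|\mathcal X|}.
$$
Each $q_t$ maximizes $\langle q,h_i-\mu_t\rangle$ up to $\tilde O(d/\beta)$. Averaging yields $\max_q\langle q,h_i-\bar\mu\rangle=\tilde O(\sqrt{d/E})$. The residual error on $\mathcal N$ is thus $\tilde O(\delta\sqrt{d/E})=\tilde O(\sqrt d\,\alpha)$.

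In (S2), $\delta/\alpha\asymp E/\sqrt N\ge1$. Hence $\sigma^2=\tilde O(\delta/(\alpha E^2))=\tilde O(\alpha^2)$ by (1). The residual error is the sum of the noises since the last reset, whose covariance is at most $2\sigma^2I$. It is $\tilde O(\sqrt d\,\alpha)$ for all $k$.

Rounding $x_k$ costs $O(1/E)$. By (2), $\epsilon_0:=\max_k\|y_k-\nabla F(x_k)\|=\tilde O(\sqrt d\,\alpha)$.

**Step 3: Descent.** Smoothness gives $F(x_{k+1})\le F(x_k)-\alpha\|y_k\|+\alpha\epsilon_0+L_1\alpha^2/2$. Summing over $k$, the output satisfies
$$
\|\nabla F(\hat x)\|\le(\Delta+L_1/2)\alpha+2\epsilon_0.\tag{3}
$$
On the failure event, $\|\nabla F(\hat x)\|\le\sqrt{2L_1\Delta}+2L_1E$. This contributes $O(E^{-2})$ to the error. ∎

## Appendix C. A list that cannot be followed privately

In this appendix, $o(1)$ refers to $M\to\infty$. Apply Lemma A.2 with $J=21m$, and call the seeds *keys*. View the outputs as elements of $\mathbb F^7$, where $|\mathbb F|=2^{3m}$. Define
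$$
\mathrm{IP}(u,v)=u_0+v_0+\sum_{l=1}^6u_lv_l .
$$
Let $T_M$ be the largest number of the form $2^k-1$ with $T_MJ\le M/16$. Then $T_MJ>M/48$. Let $T\in\{3,T_M\}$.

Fix a public start key $\kappa_1$ and public masks $\mathsf m(t,\kappa)\in\mathbb F$ for $1\le t\le T$. An input $z=(a,b)\in\{\pm1\}^{2M}$ assigns to the pair $(t,\kappa)$ the $3m$-bit word
$$
\mathrm{IP}(\mathrm{Ext}(a,\kappa),\mathrm{Ext}(b,\kappa))+\mathsf m(t,\kappa).
$$
The pair is *valid* if the last $2m$ bits vanish. Its *pointer* is the key given by the first $m$ bits. We call $z$ a *list* if the valid pairs are exactly $(1,\kappa_1),\dots,(T,\kappa_T)$ for some $\kappa_2,\dots,\kappa_T$, and $(t,\kappa_t)$ points to $\kappa_{t+1}$ for $t<T$.

**Lemma C.1.** The start key and masks can be chosen so that the following holds. Let Alice hold $a$ and Bob hold $b$. Suppose their transcript law changes by a factor of at most $\exp(10^{-4}M)$ when either input is replaced by any other. If $T=3$, suppose also that only Bob speaks. Then, on some list, Alice guesses $\kappa_T$ with probability at most $2/3$.

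**Proof. Step 1: Repeated extraction.** Suppose all point masses of $a$ are at most $2^{-3M/4}$. For at most $T$ independent uniform keys,
$$
(\kappa'_t,\mathrm{Ext}(a,\kappa'_t))_t\ \text{ is within distance }1/M\text{ of uniform}.\tag{4}
$$
Indeed, given the earlier keys and outputs, the point masses of $a$ are at most $2^{-M/2}$, except with probability $2^{TJ-M/4}$. So each key adds at most $M^{-2}+2^{-M/8}$ to the distance.

Call $A\subseteq\{\pm1\}^M$ *large* if $|A|\ge2^{M-TJ-1}$. Write $p(A)$ for the average of a function $p$ on $A$. Let $A$ be large and $0<\max p\le e^{M/10}\min p$. Let $A'\subseteq A$ be defined by at most $T$ constraints $\mathrm{Ext}(a,\kappa'_t)=\mathbf a'_t$ with independent uniform keys and values. Then, uniformly in $A$ and $p$,
$$
\mathbb P\big[A'\ne\emptyset,\ p(A')\ge(1-o(1))\,p(A)\big]=1-o(1).\tag{5}
$$
To see this, let $\mu$ be uniform on $A$ and let $\mu'\propto p\mu$. Then $p(A')/p(A)=\mu'(A')/\mu(A')$, and (4) applies to both measures. With $t$ constraints, Markov's inequality puts both masses in $(1\pm M^{-1/2})2^{-tJ}$, except with probability $4M^{-1/2}$.

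**Step 2: A random list.** Experiment I is as follows. Draw $\kappa_2,\dots,\kappa_{T+1}$ uniformly. Independently for each $t\le T$, draw *records* $(\mathbf a_t,\mathbf b_t)$ uniformly subject to
$$
\mathrm{IP}(\mathbf a_t,\mathbf b_t)+\mathsf m(t,\kappa_t)=(\kappa_{t+1},0).\tag{6}
$$
Draw $a$ uniformly from $A=\{a:\mathrm{Ext}(a,\kappa_t)=\mathbf a_t\ \forall t\}$, and independently draw $b$ from the analogous set $B$. Use a fixed default if a set is empty.

Given the keys, each party's records are uniform. Choose $\kappa_1$ and the masks uniformly for the moment. By (4), $A$ and $B$ are both large except with probability $4/M$. The masks of pairs other than $(t,\kappa_t)$ were not used, so one of those pairs is valid with probability at most $T2^{-m}\le1/M$.

Fix $\kappa_1$ and the masks so that, with probability at least $1-5/M$, both sets are large and $z$ is a list with the drawn keys. Steps 3–5 treat $T=T_M$.

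**Step 3: Product form.** Let Alice append her guess to the transcript, replacing it by a uniform key with probability $1/100$. The privacy factor is then at most $e^H$, where $H=2\cdot10^{-4}M$.

Let $\mathbb Q$ be the law of the transcript $\pi$ for independent uniform inputs. The two parties' inputs and randomness are conditionally independent given $\pi$. This follows by induction on the messages, and by martingale convergence for infinite transcripts. Thus the transcript on input $(a,b)$ has $\mathbb Q$-density $p_\pi(a)q_\pi(b)$, where
$$
p_\pi(a)=2^M\mathbb P(a\mid\pi),\qquad q_\pi(b)=2^M\mathbb P(b\mid\pi).
$$
Both functions have mean 1. Almost surely, each has ratio of maximum to minimum at most $e^H$.

**Step 4: A second list goes unnoticed.** Experiment II additionally draws independent uniform keys $\kappa'_1,\dots,\kappa'_{T+1}$, and records for them as in (6). It samples $a,b$ from the sets $A'\subseteq A$ and $B'\subseteq B$ that satisfy the constraints of both lists.

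Fix the first list's keys and records, with $A,B$ large. Apply (5) to each party and take a union bound. For almost every $\pi$,
$$
\mathbb E[p_\pi(A')q_\pi(B')]\ge(1-o(1))\,p_\pi(A)q_\pi(B).
$$
Suppose Alice succeeds with probability above $2/3$ on every list. Then the appended guess equals $\kappa_T$ with probability at least $0.66-o(1)$ in Experiment II.

**Step 5: The two ends are indistinguishable.** Experiment II can also be generated as follows. Draw uniform keys $\kappa_t^0,\kappa_t^1$, except that $\kappa_1^0=\kappa_1$. Draw uniform bits $s_1,\dots,s_{T-1}$, and set $s_T=0$. Draw the records so that $(t,\kappa_t^j)$ points to $\kappa_{t+1}^{j\oplus s_t}$. The list starting at $\kappa_1$ ends at $\kappa_T^s$, where $s=s_1\oplus\dots\oplus s_{T-1}$.

Fix the keys. Given $s_t$, the records of layer $t$ have the following density relative to the uniform law:
$$
\Theta_{t,s_t}=\sum_{\chi^0,\chi^1}\ \prod_{j=0}^1\chi^j\big(\mathrm{IP}(\mathbf a_t^j,\mathbf b_t^j)+\mathsf m(t,\kappa_t^j)+(\kappa_{t+1}^{j\oplus s_t},0)\big).
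$$
Here $\chi^0,\chi^1$ range over the additive characters of $\mathbb F$.

View this density as the kernel of an operator between the $L^2$ spaces of uniform records. For nontrivial $\chi$, the kernel $\chi(\mathrm{IP})$ has norm $|\mathbb F|^{-3}$, by orthogonality of characters in each of the six products. The term with both characters trivial cancels in $(\Theta_{t,0}-\Theta_{t,1})/2$. That difference therefore has norm at most $|\mathbb F|^{-1}$, while $\|\Theta_{T,0}\|\le2$.

The set $A'$ depends only on Alice's records, and $B'$ only on Bob's. Operator norms multiply under tensor products, so
$$
\big|\mathbb E[(-1)^sp_\pi(A')q_\pi(B')]\big|\le2e^{2H}|\mathbb F|^{-(T-1)}=o(1),
$$
where we used $3mT>M/336$. The transcript laws for $s=0$ and $s=1$ are thus $o(1)$ apart. Since $\kappa_T^0\ne\kappa_T^1$ except with probability $2^{-m}$, the guess is correct with probability at most $1/2+o(1)$. This contradicts Step 4.

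**Step 6: The case $T=3$.** Work in Experiment I, and let $q_\pi(b)$ be the density of Bob's message. Let $A_1\supseteq A$ and $B_1\supseteq B$ be defined by the first constraint alone. They are large with probability $1-o(1)$.

Given $\mathbf b_1$, the tuple $(\kappa_2,\kappa_3,\mathbf b_2,\mathbf b_3)$ is uniform. Apply (5) to $q_\pi$ and integrate over $\pi$. Drawing $b$ from $B_1$ instead of $B$ then changes the joint law of the keys, $a$ and $\pi$ by $o(1)$.

Next, (4) shows that drawing $a$ from $A_1$ instead of $A$ changes the law of $(\mathbf a_1,\kappa_2,\kappa_3,a)$ by $o(1)$. The record $\mathbf b_1$ is generated from $(\mathbf a_1,\kappa_2)$ alone. After both changes, $(a,\pi)$ is independent of $\kappa_3$. Alice therefore succeeds with probability $o(1)$ in Experiment I. ∎

## Appendix D. A smooth objective that encodes the list

**Lemma D.1.** There are $d_0=O(\ln^4M)$, $1\le P\le\ln^{O(1)}M$, and $C^2$ functions $\Phi_z=\Phi_0+\sum_{l=1}^{2M}z_l\phi_l$ on $\mathbb R^{d_0}$ such that:

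(i) for $z\in[-2,2]^{2M}$, the gradient and Hessian of $\Phi_z$ have norm at most $P$, and $\Phi_z(0)-\inf\Phi_z\le PT$;

(ii) if $z$ is a list and $\|\nabla\Phi_z(x)\|\le1/P$, the signs of the first $m$ coordinates of $x$ form $\kappa_T$.

**Proof.** Call a $C^2$ function *tame* if its gradient and Hessian are bounded by $\ln^{O(1)}M$. Write $T=2^k-1$. We build a binary counter from registers $y_0,\dots,y_{k-1}\in\mathbb R^m$. A register represents digit 1 when it lies deep in the orthant of the appropriate key.

**Step 1: The counter.** Fix a nondecreasing $C^2$ function $S$ that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has $S'\le2$. Put $\rho(u)=\sqrt{1+u^2}$. For a key $\kappa$ and $y\in\mathbb R^m$, let
$$
s_\kappa(y)=-\tfrac1m\ln\textstyle\sum_le^{-m\kappa_ly_l}.
$$
Then $\min_l\kappa_ly_l-1\le s_\kappa(y)\le\min_l\kappa_ly_l$, so at most one $s_\kappa(y)$ is positive. The numbers $\kappa_l\partial_ls_\kappa$ are nonnegative and sum to 1.

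For $0\le j<k$, put $\varphi_j(s)=S(2^{-j}(s-4))$ and define the *gates*
$$
\chi_{j,*}=1-\sum_\kappa\varphi_j(s_\kappa),\qquad \chi_{j,\kappa}=\varphi_j(s_\kappa-2^j).
$$
They take values in $[0,1]$, and for each $j$ at most one is positive at any point. With $C_{-1}=8m$, define
$$
\omega_j(s)=C_{j-1}\varphi_j(s)+m\!\int_{-\infty}^s\!S(u-1)S(2^{j+1}+5-u)\,du,\qquad C_j=C_{j-1}+\sup\omega_j .
$$
Then $C_j\le2C_{j-1}+6m2^j$, so $C_j=O(mk2^j)$. Finally let
$$
\varpi(s)=\int_{-\infty}^sS(u+4)S(4-u)\,du\in[0,8].
$$
Its derivative is 1 on $[-3,3]$ and 0 outside $[-4,4]$.

An *address* is a tuple $v=(v_j,\dots,v_{k-1})$ of keys and blanks $*$. The *time* of a nonblank entry $v_i$ is $\sum_{i'\ge i,\,v_{i'}\ne*}2^{i'}$. The address is *correct* if every nonblank entry forms a valid pair with its time. Its pointer is that of its lowest nonblank entry, or $\kappa_1$ if there is none. For a list, each pattern of blanks has exactly one correct address.

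We use two kinds of nonnegative terms $\gamma_\iota(y)$, with coefficients $e_\iota(z)\in\{0,1\}$.

- *Rewards.* For each address $(v_j,\dots,v_{k-1})$ with $v_j\ne*$, take $\omega_j(s_{v_j}(y_j))\prod_{i>j}\chi_{i,v_i}(y_i)$. Its coefficient is 1 exactly when the address is correct.
- *Pushes.* For each address $(v_0,\dots,v_{k-1})$ with lowest blank at $j$, each $l\le m$ and each sign, take $\varpi(\pm y_{j,l})\prod_i\chi_{i,v_i}(y_i)$. Its coefficient is 1 exactly when the address is correct and coordinate $l$ of its pointer has that sign.

Group the rewards by $j$, and the pushes by $l$ and sign. In each of these $k+2m$ *families*, at most one term is positive at any point. Where a term vanishes, so do its first two derivatives.

Every term is $O(mkT)$. It is also tame: $\omega_j=O(mk2^j)$, its first two derivatives are $O(mk)$, and the first two derivatives of a level-$i$ gate are $O(m2^{-i})$. Each coefficient depends on at most $p=O(\ln^3M)$ coordinates of $z$. Define
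$$
G_z(y)=\tfrac12\sum_{j,l}\rho(y_{j,l})-\sum_\iota e_\iota(z)\gamma_\iota(y).
$$

**Step 2: Stationary points of the counter.** Let $z$ be a list and $\|\nabla G_z(y)\|<1/4$. We show that $y_0$ has sign vector $\kappa_T$.

Assign digits $t_j$ from the top down. Suppose that, for all $i>j$, the gate of the correct address with digits $t_i$ equals 1 at $y_i$. Put $t'=\sum_{i>j}t_i2^i$, $\kappa=\kappa_{t'+2^j}$ and $s=s_\kappa(y_j)$. As a function of $y_j$ alone,
$$
\sum_\iota e_\iota\gamma_\iota=\text{const}+\omega_j(s)+\chi_{j,*}(y_j)U^0+\chi_{j,\kappa}(y_j)U^1.\tag{7}
$$
Here $U^0,U^1\in[0,C_{j-1}]$ collect the lower rewards and the pushes. The quantity $U^1$ does not depend on $y_j$. The quantity $U^0$ depends on it only through $W\sum_l\varpi(\kappa_ly_{j,l})$, where $W\ge0$ is the product of the lower gates of the correct address with digit pattern $t'+2^j-1$.

Two cases are impossible.

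- Suppose $2\le s\le2^{j+1}+4$. Locally $\chi_{j,*}=1-\varphi_j(s)$. The derivative of (7) along $\kappa$ is at least $m+\varphi_j'(s)(C_{j-1}-U^0)\ge m$, while that of $\frac12\sum\rho$ is at most $m/2$.
- Suppose $s_{\kappa'}(y_j)>4$ for some $\kappa'\ne\kappa$. Then $s<0$ and all $|y_{j,l}|>4$. The derivative of (7) along $\kappa'$ is nonpositive, while that of $\frac12\sum\rho$ exceeds $m/4$.

Each would give $\|\nabla G_z\|\ge1/4$. So either $\chi_{j,\kappa}(y_j)=1$, and we set $t_j=1$, or else $s<2$ and $\chi_{j,*}(y_j)=1$, and we set $t_j=0$.

Suppose some digit is 0, and let $j$ be the lowest such position. Then $W=1$ in (7), and some $l$ has $u=\kappa_ly_{j,l}<3$. Both gates in (7) are at extreme values, so their gradients vanish. Hence
$$
\kappa_l\,\partial G_z/\partial y_{j,l}\le\tfrac12\rho'(u)-\varpi'(u)\le-\tfrac14,
$$
a contradiction. All digits are therefore 1, which gives $s_{\kappa_T}(y_0)>0$.

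**Step 3: Making the objective affine in $z$.** Let $z_\iota\in\{\pm1\}^p$ collect the coordinates read by $e_\iota$, padded if necessary, and regard $e_\iota$ as a function of them. For each family $f$, introduce a variable $w_f\in\mathbb R^p$. For a small $\eta_0$ chosen below, put
$$
Z_f(y)=\sum_{\iota\in f}\gamma_\iota(y)z_\iota,\qquad R(\gamma)=\gamma S(\gamma/\eta_0-1),\qquad \bar e_\iota(u)=\!\sum_{\zeta\in\{\pm1\}^p}\!e_\iota(\zeta)\prod_lS(2\zeta_lu_l).
$$
Define
$$
\Phi_z(y,w)=\tfrac12\sum_{j,l}\rho(y_{j,l})-\sum_f\sum_{\iota\in f}R(\gamma_\iota)\,\bar e_\iota\Big(\frac{w_f}{\gamma_\iota}\Big)+\frac{20}{\eta_0}\sum_{f,l}\rho(w_{f,l}-Z_{f,l}(y)).\tag{8}
$$
Middle terms with $\gamma_\iota\le\eta_0$ are zero. The dimension is $km+(k+2m)p=O(\ln^4M)$.

Only the last sum involves $z$. Since at most one term of a family is positive,
$$
\rho(w_{f,l}-Z_{f,l})=\rho(w_{f,l})+\sum_{\iota\in f}[\rho(w_{f,l}-\gamma_\iota z_{\iota,l})-\rho(w_{f,l})].
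$$
Each bracket depends on a single sign and is therefore affine in it. This defines $\Phi_0$ and the $\phi_l$, and extends $\Phi_z$ to real $z$.

Let $\tilde G_z$ be $G_z$ with each $\gamma_\iota$ replaced by $R(\gamma_\iota)$. We have $|R'-1|\le4$, and $R'=1$ above $2\eta_0$. If $P_0$ bounds the Hessians of the terms, nonnegativity gives $\|\nabla\gamma_\iota\|^2\le2P_0\gamma_\iota$. Thus
$$
\|\nabla\tilde G_z-\nabla G_z\|\le8(k+2m)\sqrt{P_0\eta_0}\le\tfrac18\tag{9}
$$
for a suitable $\eta_0=\ln^{-O(1)}M$.

**Step 4: Verification.** At most one summand of $\bar e_\iota$ is nonzero at any point. Derivatives of $S(\pm2w/\gamma)$ of order $j\in\{1,2\}$ are $O(\gamma^{-j})$, because they vanish unless $|w|\le\gamma/2$. So the middle terms of (8) are tame. The affine brackets are tame too. Both kinds of terms are $O(\gamma_\iota)$ in absolute value, and only one $\iota$ per family contributes at a point. This proves (i).

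Now suppose $z$ is a list and $\|\nabla\Phi_z(y,w)\|\le1$. Each $w$-derivative of the middle sum is at most 4 in absolute value. Hence $|\rho'(w_{f,l}-Z_{f,l})|\le\eta_0/4$, so $|w_{f,l}-Z_{f,l}|<\eta_0/2$ on a neighborhood of $(y,w)$.

On that neighborhood, $\bar e_\iota(w_f/\gamma_\iota)=e_\iota(z)$ whenever $\gamma_\iota\ge\eta_0$. Thus $\Phi_z$ equals $\tilde G_z$ plus the last sum of (8), and
$$
\nabla\tilde G_z=\nabla_y\Phi_z+(\partial Z/\partial y)^\top\nabla_w\Phi_z .
$$
Since $Z$ is tame, a large enough $P=\ln^{O(1)}M$ makes this vector shorter than $1/8$ whenever $\|\nabla\Phi_z\|\le1/P$. Then (9) and Step 2 prove (ii). ∎

## Appendix E. Proof of Theorem 2

Let $R_0=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$.

**Case 1: $\nu\ge1/2$.** Take $\ell_i=L_1\|x\|^2/2$, and subtract $L_2\min\{|\xi^{(1)}|,1\}x^{(1)}$ from $\ell_2$, where superscripts denote coordinates. Give Agent 2 either all zero samples, or $R_0$ samples equal to $(1,0,\dots,0)$ and the rest zero. Both initial gaps are $O(E^{-2})$.

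The two gradients of $F$ differ everywhere by at least $L_2/(2nE)$. The two laws of $\hat x_1$ are within a factor $e$. So one of the two errors is $\Omega(E^{-2})$. This argument also applies to a curator's output.

**Case 2: $\nu<1/2$.** Let $M$ be a power of two with $E^{2/3}/2\le M\le E$.

**Step 1: Encoding $M$ bits by few samples.** Split the $M$ coordinates into blocks of size $B_0=4^{15}$, and put $D_0=2M/\sqrt{B_0}\le10^{-4}M$. Let $\varsigma=1/\lceil2P^2\sqrt{\ln(2M)}\rceil$. A *type* is a vector in $(\varsigma\mathbb Z\cap[-1,1])^M$ supported in one block. The set $\mathcal T$ of types has size at most $M(3/\varsigma)^{B_0}=\tilde O(M)$.

Let $\mathsf H$ be the Sylvester-Hadamard matrix, so $\mathsf H^2=MI$. For $a\in\{\pm1\}^M$, put $u=\mathsf Ha/\sqrt M$, so that $\|u\|^2=M$. Round each coordinate independently and without bias to a neighboring multiple of $\varsigma$. By Hoeffding's inequality and a union bound, some outcome $u'$ satisfies
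$$
\|\mathsf Hu'/\sqrt M-a\|_\infty\le\varsigma\sqrt{\ln(2M)}\le1/(2P^2).\tag{10}
$$
On a block $I$, the vector $u'_I$ is a sum of $\lceil\|u_I\|_\infty\rceil$ types. By Cauchy-Schwarz, the total number is at most $M/B_0+M/\sqrt{B_0}\le D_0$. Pad with zero types to obtain exactly $D_0$.

Assign to the types grid points $\xi_v\in[0,1]^r$ at mutual distance at least $2\rho_0=|\mathcal T|^{-1/r}$. The dataset encoding $a$ contains $R_0$ copies of the point of each of its $D_0$ types. All remaining samples are at the point of the zero type. This is possible because $R_0D_0\le D$.

Agent 1 encodes $a$, Agent 2 encodes $b$, and the other agents have fixed data. Changing $a$ or $b$ changes at most $R_0D_0$ samples. The transcript law therefore changes by a factor of at most $e^{\varepsilon R_0D_0}\le\exp(10^{-4}M)$.

**Step 2: The losses.** Let $\beta_v(\xi)=\max\{0,1-\|\xi-\xi_v\|/\rho_0\}$. At most one of these functions is positive at any point, so
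$$
\sum_v|\beta_v(\xi)-\beta_v(\xi')|\le2(\|\xi-\xi'\|/\rho_0)^\tau .
$$
Put $\Gamma=D/(R_0\sqrt M)\asymp E/\sqrt M$. For scales $\alpha,\lambda>0$ chosen below and $i=1,2$, define
$$
\ell_i(x,\xi)=\alpha\lambda\Big[\Phi_0\Big(\frac x\lambda\Big)+n\Gamma\sum_{v\in\mathcal T}\beta_v(\xi)\sum_{l=1}^M(\mathsf Hv)_l\,\phi_{(i-1)M+l}\Big(\frac x\lambda\Big)\Big].
$$
For $i\ge3$, keep only the first term. By (10), the datasets encoding $z=(a,b)$ give
$$
F(x)=\alpha\lambda\,\Phi_{z'}(x/\lambda),\qquad\|z'-z\|_\infty\le1/(2P^2).\tag{11}
$$

By Lemma D.1(i) and linearity, $\sum_lc_l\phi_l$ has gradient and Hessian bounded by $P\|c\|_\infty$. Also $\|\mathsf Hv\|_\infty\le B_0$. Assumption 2 therefore holds if
$$
\lambda=\frac{\alpha P(1+n\Gamma B_0)}{L_1},\qquad 2\alpha n\Gamma B_0P\rho_0^{-\tau}\le L_2,\qquad \alpha\lambda PT\le\Delta .
$$
Since $\rho_0^{-\tau}=\tilde O(M^\nu)$, these conditions allow
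$$
\alpha^2=\tilde\Omega\Big(\min\Big\{\frac{M^{1-2\nu}}{E^2},\ \frac{\sqrt M}{ET}\Big\}\Big).\tag{12}
$$

**Step 3: The reduction.** Let Alice simulate Agent 1 and Bob simulate the other agents. Alice guesses the signs of the first $m$ coordinates of $\hat x_1$. For a one-shot algorithm, Bob need only send the other agents' releases, and Alice can simulate the rest.

If $z$ is a list and $\|\nabla F(\hat x_1)\|\le\alpha/(2P)$, then (11) gives $\|\nabla\Phi_z(\hat x_1/\lambda)\|\le1/P$. By Lemma D.1(ii), the guess is then $\kappa_T$. Lemma C.1 therefore provides a list on which
$$
\mathbb E\|\nabla F(\hat x_1)\|^2\ge\alpha^2/(12P^2).
$$

For (i), take $T=T_M\le M$, so that the second term in (12) is at least $1/(E\sqrt M)$.

- If $1/4\le\nu<1/2$, take $M\asymp E$. The minimum is $\Omega(E^{-1-2\nu})$.
- If $\nu<1/4$, take $M\asymp E^{2/(3-4\nu)}$. Both terms are $\Omega(E^{-\theta_2})$.

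For (ii), take $T=3$ and $M\asymp E$, which gives $\tilde\Omega(E^{-1-2\nu})$. In all cases, unused coordinates extend the construction to every $d\ge d_0$. ∎
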